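# Multiplicative Updates Solve Least Squares Non-negative Matrix Factorization Globally for Generic Data of Small Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Seung proved that their two multiplicative algorithms for non-negative matrix factorization (NMF) never increase the cost. The same algorithms, unmodified, are studied here. For both, a positive start can lead to a zero entry in a surviving component only if the limit is locked, meaning that no infinitesimal change of basis removes all of its zeros. For the least squares cost, generic positive data and almost every positive start, an unlocked limit is a global minimum. Locking is impossible at rank $r$ when the rescaled data vectors fit in a ball that stays inside the positive orthant after enlargement by the factor $r+1$. On generic data of this kind, the least squares algorithm therefore reaches a global minimum from almost every positive start. For every $r\ge3$, this becomes false if $r+1$ is replaced by $r-2$.

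## 1 Introduction

Principal components analysis and NMF both approximate a data matrix by a product of two smaller ones. The first problem is solved by the singular value decomposition (SVD). The second is NP-hard [2], and is commonly attacked with the multiplicative updates of Lee and Seung [1]. Their theorems say that the cost decreases monotonically, but not how far.

Later work obtains stationary limit points after safeguarding the updates, regularizing the cost or bounding the entries away from zero [3, 4, 5, 6, 7]. Local stability is studied in [8], and a different multiplicative algorithm reaches second-order stationary points [9]. Recovery guarantees exist for other algorithms, given separable data [10] or a generative model and a good initial guess [11]. Beyond rank one, we know of no published theorem that guarantees a global minimum for the original updates from almost every start.

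We prove such a theorem at every rank, under an explicit condition on the data whose constant is asymptotically sharp. It rests on a description of the limits of the updates that holds for all data.

## 2 Non-negative matrix factorization

Let $V\ge0$ be an $n\times m$ matrix with columns $v_\mu$ and no zero row or column. We seek non-negative factors with

$$V\approx X=WH=\sum_{a=1}^r w_ah_a^T .$$

The pair $(w_a,h_a)$ is a *component*. It is *live* if $w_ah_a^T\neq0$ and *dead* otherwise. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product, and $\bar w=w/|w|_1$. Inequalities between vectors or matrices are entrywise.

**Definition 1** *Delete the dead components of $(W,H)$. A* stress *is a pair $\Lambda,\Gamma\ge0$, not both zero, such that*

$$\Lambda\circ W=0,\qquad \Gamma\circ H=0,\qquad W^T\Lambda=\Gamma H^T. \tag{1}$$

*The factorization is* locked *if it has a stress.*

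This is a dual way of describing the infinitesimal motions studied by Krone and Kubjas [12]. It is unaffected by the rescaling $(w_a,h_a)\to(sw_a,h_a/s)$.

**Definition 2** *The* spread *of $V$ is*

$$\delta(V)=\inf_{u>0,\ s_1,\dots,s_m>0}\ \max_\mu\frac{|v_\mu/s_\mu-u|}{\min_i u_i}.$$

The denominator is the radius of the largest ball about $u$ in the orthant. Small spread means that the data vectors share a strong positive background. Their variation about it can have any structure.

## 3 Cost functions

The two problems of [1] are the following.

**Problem 1** *Minimize $F=\frac12|V-WH|^2$ over $W,H\ge0$.*

**Problem 2** *Minimize $F=\sum_{i\mu}\big(V_{i\mu}\log\frac{V_{i\mu}}{X_{i\mu}}-V_{i\mu}+X_{i\mu}\big)$ over $W,H\ge0$.*

Let $R=X-V$ in the first case and $R=1-V/X$, entrywise, in the second. Then $\nabla_WF=RH^T$ and $\nabla_HF=W^TR$. At a *KKT point*, both gradients are non-negative and vanish wherever the corresponding factor is positive.

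Let $V_r$ be the sum of the $r$ leading terms of the SVD of $V$. It is a best approximation of rank at most $r$, so any non-negative factorization of $V_r$ with $r$ components solves Problem 1 globally.

**Definition 3** *$V$ is* generic *if it has full rank and distinct singular values, and every sum $X$ of some but not all terms of its SVD satisfies:*

*(a) no minor of $V-X$ of order at most $\operatorname{rank}(V-X)$ vanishes;*

*(b) for each $0<\lambda<1$, at most one minor of $V-\lambda X$ vanishes.*

Lemma 2 below shows that almost every matrix is generic.

## 4 Multiplicative update rules

The rules for Problems 1 and 2 are, respectively,

$$H_{a\mu}\leftarrow H_{a\mu}\frac{(W^TV)_{a\mu}}{(W^TX)_{a\mu}},\qquad W_{ia}\leftarrow W_{ia}\frac{(VH^T)_{ia}}{(XH^T)_{ia}}, \tag{2}$$

$$H_{a\mu}\leftarrow H_{a\mu}\frac{(W^T(V/X))_{a\mu}}{|w_a|_1},\qquad W_{ia}\leftarrow W_{ia}\frac{((V/X)H^T)_{ia}}{|h_a|_1}. \tag{3}$$

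Starting from $W,H>0$, we update $H$ at even times $t$ and $W$ at odd times, recomputing $X$ each time. All iterates are positive, and $F$ is nonincreasing [1].

The rules commute with rescaling of components. Limit points refer to the *balanced* iterates, rescaled so that $|w_a|_1=|h_a|_1$. These are bounded because the cost is bounded.

**Theorem 1** *Apply Eq. (2) or Eq. (3), with any $r$ and any positive start. If some limit point is not locked, then the whole sequence converges to it, all entries of its live components are positive, and $\nabla F=0$ there.*

**Theorem 2** *Let $V>0$ be generic and $r\le\min(n,m)$. For almost every positive start, the iterates of Eq. (2) converge either to a locked KKT point, or at a geometric rate to positive factors with $WH=V_r$.*

**Theorem 3** *Let $V$ be generic, $r\le\min(n,m)$, and*

$$\delta(V)<\frac1{r+1}.$$

*For almost every positive start, the iterates of Eq. (2) converge at a geometric rate to a global minimum of Problem 1.*

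**Theorem 4** *Let $n\ge r\ge3$ and $m=r(r-1)$. There are a nonempty open set of positive matrices with $\delta(V)<1/(r-2)$ and a nonempty open set of positive starts for which the limiting cost under Eq. (2) exceeds the global minimum.*

The constants in the geometric rates may depend on the data and the start. All four proofs appear in Section 6.

## 5 Locked versus unlocked factorizations

Consider only live components. The factors $We^{sA}$ and $e^{-sA}H$ have the same product for every square matrix $A$. By Gordan's theorem of the alternative, there is no stress exactly when some $A$ makes $WA$ positive at every zero of $W$ and $AH$ negative at every zero of $H$. Both new factors are then positive for small $s>0$. In particular, an unlocked factorization with a live component has $WH>0$.

For $r=2$ the converse also holds. If $WH>0$, a stress makes the matrix $W^T\Lambda=\Gamma H^T$ nonzero, with zero diagonal. A nonzero $(1,2)$ entry requires $W_{i2}=H_{1\mu}=0$ for some $i,\mu$, so that $(WH)_{i\mu}=0$, and likewise for the $(2,1)$ entry. Since finite divergence from $V>0$ forces $WH>0$, Theorem 1 applies to every rank two run of Eq. (3) on positive data.

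Stresses enter the dynamics through the identity

$$W^T\,\nabla_WF=\nabla_HF\,H^T. \tag{4}$$

At a KKT point, Eq. (4) says that the gradient is either zero or a stress. A related distinction between interior and boundary fixed points of EM is made in [13].

For additive gradient flow, Eq. (4) yields a well-known conservation law [14]. For multiplicative updates it constrains the increments of the logarithms of the entries instead. We will show that if these logarithms diverge, their limiting direction supplies a stress, even when the gradient tends to zero.

## 6 Proofs of convergence

Write $\rho$ for a multiplicative factor in Eq. (2) or (3) and $d$ for its denominator. The corresponding gradient entry is $d(1-\rho)$. Positive constants $c,C$ do not depend on $t$. A sequence has *finite length* if the norms of its increments are summable.

We use two facts from Lemmas 2 and 3 of [1]. First, for $h>0$ the matrix

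$$K-W^TW,\qquad K=\operatorname{diag}\big((W^TWh)_a/h_a\big), \tag{5}$$

is positive semidefinite. Second, an update of $H$ lowers $F$ by at least the drop in the auxiliary function. For the two costs, this drop is

$$\tfrac12\sum_{a\mu}H_{a\mu}d_{a\mu}(1-\rho_{a\mu})^2
\quad\text{and}\quad
\sum_{a\mu}H_{a\mu}d_{a\mu}(\rho_{a\mu}\log\rho_{a\mu}-\rho_{a\mu}+1). \tag{6}$$

The same statements hold for $W$.

Every limit point has a live component. For the divergence this follows from finiteness of the cost. For least squares, Eq. (5) gives $|Wh'|^2\le h'^TKh'=v^TWh'$ for each updated column $h'$, so $F<\frac12|V|^2$ after one update.

The first lemma is preparatory, and follows the standard Łojasiewicz method [15, 16]. That method uses the following inequality. Suppose $f$ is $C^1$ near $z^*$ and definable in an o-minimal structure, as are functions composed of semialgebraic maps and logarithms. Then there is a continuous, increasing, concave function $\varphi$, with $\varphi(0)=0$ and $C^1$ for small positive arguments, such that

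$$\varphi'(f(z)-f(z^*))\,|\nabla f(z)|\ge1 \tag{7}$$

for all $z$ near $z^*$ with $f(z)>f(z^*)$.

**Lemma 1** *Suppose that some limit point has $WH>0$, or that the cost is least squares and $V>0$. Then the balanced iterates converge to a KKT point. The sequence $X^t$ has finite length. Each component that is live in the limit has finite length and nonzero limiting vectors even without rescaling.*

**Proof:** Use the coordinates $z=(x_a,y_a)_a$, where $x_a=\sqrt{|h_a|_1w_a}$ and $y_a=\sqrt{|w_a|_1h_a}$ entrywise. Then $|x_a|=|y_a|$ and

$$w_ah_a^T=\frac{2(x_a\circ x_a)(y_a\circ y_a)^T}{|x_a|^2+|y_a|^2}.$$

The right side is homogeneous of degree two and smooth away from the origin. Extended by zero, it is $C^1$ with Lipschitz derivative. Substitution expresses the cost as a definable function $f(z)$ with Lipschitz gradient near the limit point $z^*$ in question.

Let $\eta_a=y_a\circ R^T\bar w_a$. At an iterate, differentiation gives

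$$\nabla_{y_a}f=2\eta_a-y_a\,(y_a^T\eta_a)/|y_a|^2,$$

so $|\nabla_{y_a}f|\le2|\eta_a|$. An update of $H$ multiplies $y_{a\mu}$ by $\sqrt{\rho_{a\mu}}$ and changes only the norm of $x_a$. Hence $|\Delta z|^2\le2|\Delta y|^2$.

Put $\bar d_{a\mu}=d_{a\mu}/|w_a|_1$. Entry by entry, $Hd=y^2\bar d$ and $\eta=y\bar d(1-\rho)$. For least squares, $\bar d$ is bounded above, and

$$\bar d(1-\rho)^2\ge\bar d(1+\rho)(1-\sqrt\rho)^2 .$$

Here $\bar d(1+\rho)=((X+V)^T\bar w_a)_\mu\ge c$ near $z^*$. For the divergence, $\bar d=1$ and $\rho$ is bounded near $z^*$, so

$$\rho\log\rho-\rho+1\ge c(1-\rho)^2\ge c(1-\sqrt\rho)^2 .$$

In both cases the drop in Eq. (6) is at least $c(|\Delta z|^2+|\nabla_yf|^2)$. The symmetric bound holds for an update of $W$.

The drops tend to zero, and so do the steps taken near $z^*$. Let $l_t$ be the total length of the two steps following $z^t$. For large $t$ with $z^t$ near $z^*$, the two bounds and the Lipschitz continuity of $\nabla f$ give

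$$f(z^t)-f(z^{t+2})\ge c\big(l_t^2+|\nabla f(z^t)|^2\big). \tag{8}$$

By Eq. (7) and concavity,

$$c\,l_t\le\varphi(f(z^t)-f(z^*))-\varphi(f(z^{t+2})-f(z^*)).$$

This also holds if $f(z^t)=f(z^*)$, since then $l_t=0$. Start from a late iterate close enough to $z^*$ and sum. By induction the sequence never leaves the neighborhood, and it has finite length. Thus $z^t\to z^*$ and $X^t$ has finite length.

For a live component, $\log(|w_a|_1|h_a|_1)=\log|x_a|^2$ has finite length. Each update changes only one of the two unrescaled norms. Both therefore have finite length and positive limits, which proves the claim about $w_a$ and $h_a$.

Finally, $\eta_a\to0$ gives $H\circ\nabla_HF=0$ in the limit. If a limiting gradient entry of a live component were negative, the corresponding entry of $H$ would eventually increase. Its limit would be positive, a contradiction. The same reasoning applies to $W$. For dead components, both balanced vectors and both gradients vanish. ∎

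**Proof of Theorem 1:** An unlocked limit point has $WH>0$, so Lemma 1 applies. Let $W,H$ now denote only the live components, without rescaling. The matrices $X$ and $R$ are still formed from all components. Eq. (4) remains valid, since both sides equal $W^TRH^T$.

The limiting gradient is not a stress, so it is zero. The denominators have positive limits, and hence all factors $\rho$ tend to one.

For even $t$, collect the negative logarithms of the entries of $W^t,H^t$ in a vector $\ell^t$. The gradient entry used in an update equals $\kappa$ times the corresponding entry of $\ell^{t+2}-\ell^t$, where

$$\kappa=d\,\frac{\rho-1}{\log\rho},$$

and $\kappa=d$ if $\rho=1$. Near the limit, $\kappa$ is a smooth function of $W,H,X$. It therefore has finite length and a positive limit. Define linear maps

$$B_t(P,Q)=(W^t)^T(\kappa_W^{t+1}\circ P)-(\kappa_H^t\circ Q)(H^t)^T .$$

These have finite length too. In Eq. (4) at time $t$, replace $\nabla_WF$ by its value at time $t+1$. The resulting errors $e_t$ are absolutely summable, and $B_t(\ell^{t+2}-\ell^t)=e_t$. Summing by parts over even times gives

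$$B_T\ell^T=B_0\ell^0+\sum_{t<T}e_t+\sum_{t<T}(B_{t+2}-B_t)\ell^{t+2}. \tag{9}$$

Suppose that $\ell^t$ is unbounded. Choose times $T\to\infty$ at which $|\ell^T|=\max_{t\le T}|\ell^t|$. Because $B_t$ has finite length, the right side of Eq. (9) is $o(|\ell^T|)$. Along a subsequence, $\ell^T/|\ell^T|$ tends to a unit vector $(P,Q)$ with $B_\infty(P,Q)=0$.

This vector is non-negative, because the entries of $W^t,H^t$ are bounded above. It vanishes wherever their limit is positive. Thus $(\kappa_W^\infty\circ P,\ \kappa_H^\infty\circ Q)$ is a stress, a contradiction. So $\ell^t$ is bounded and the live components have positive limits. ∎

From here on the cost is least squares. Until Theorem 2 is proved, we transpose if necessary so that $n\le m$, and allow either factor to be updated first.

**Lemma 2** *Almost every $V$ is generic.*

**Proof:** Full rank and distinct singular values hold almost everywhere. Parametrize full rank matrices as $U\operatorname{diag}(\sigma)Z^T$, where $U$ is orthogonal, $Z$ has orthonormal columns, and $\sigma>0$ is unordered. The parameter manifold has dimension $nm$.

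If $\sigma'$ has $q$ nonzero entries, a given minor of $U\operatorname{diag}(\sigma')Z^T$ of order at most $q$ does not vanish identically on any connected component of the pairs $(U,Z)$. To see this, take suitable signed coordinate vectors as columns. By analyticity, (a) holds almost everywhere.

Let $S$ be the set of parameters at which two different minors of $U\operatorname{diag}(\sigma)Z^T$ vanish. Different minors are nonproportional irreducible polynomials in the matrix entries, so their common zeros have codimension at least two. Where the $\sigma_j$ are distinct, the parametrization is finite-to-one. On a hypersurface $\sigma_j=\sigma_k$, the vanishing of one minor already removes another dimension, by the previous paragraph. Hence $\dim S\le nm-2$.

A matrix violating (b) is obtained from a point of $S$ by dividing some of the $\sigma_j$ by $1-\lambda$. Such matrices lie in finitely many semialgebraic images of $S\times(0,1)$, which have dimension less than $nm$. ∎

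**Lemma 3** *Under the hypotheses of Theorem 2, an unlocked limit has no dead component.*

**Proof:** Let $W,H$ be the live part of the limit, $X=WH$ and $E=V-X$. If $E=0$, all $r\le n$ components are needed to reach rank $n$. So assume $q=\operatorname{rank}E\ge1$.

By Theorem 1, $W,H>0$, $W^TE=0$ and $EH^T=0$. Thus $X$ is a sum of terms of the SVD of $V$ and has rank $n-q$. It follows that the columns of $W$ span $\ker E^T$.

Let $U_t$ consist of $n-q$ live columns whose limits form a basis $U$ of this kernel, and put $E_t=V-X^t$. The sequence

$$\epsilon_t=|X^{t+1}-X^t|+|U_t^TE_t|$$

is summable. Indeed, at an update of $H$, the entries of $U_t^TE_t$ are $d(\rho-1)$, and the live entries of $H^t$ have finite length and positive limits. At the other times they differ from these by summable amounts.

Suppose that a component $(w,h)$ dies. Suppressing its time index, set

$$N_t=w^TX^th,\qquad \lambda_t=w^TVh/N_t .$$

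Then $N_t\to0$, while $\lambda_t$ stays between two positive constants. At an update of $h$, the factors $\rho_\mu$ have mean $\lambda_t$ under the probabilities $h_\mu(w^TX^t)_\mu/N_t$. Call their variance $s_t^2$, and define it symmetrically at an update of $w$. Direct substitution gives

$$N_{t+1}=\lambda_tN_t\,e^{O(\epsilon_t)},\qquad
\lambda_{t+1}=(\lambda_t+s_t^2/\lambda_t)\,e^{O(\epsilon_t)}. \tag{10}$$

Consequently $\sum s_t^2<\infty$ and $\lambda_t\to\lambda\in(0,1]$.

The probabilities just used are comparable to the entries of $\bar h$ or $\bar w$. So these vectors move by $O(s_t)$ in one update. With $Y_t=V-\lambda_tX^t$ and $\theta_t=s_t+s_{t+1}+\epsilon_t$, the variances at two consecutive updates yield

$$|\bar w\circ Y_t\bar h|+|\bar h\circ Y_t^T\bar w|=O(\theta_t). \tag{11}$$

Let $Y=V-\lambda X$. Any limit point of $(\bar w,\bar h)$, with supports $I,J$, provides left and right null vectors of the submatrix $Y_{IJ}$. Therefore

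$$\operatorname{rank}Y_{IJ}<\min(|I|,|J|). \tag{12}$$

*Case $\lambda<1$.* By (b) and Eq. (12), $Y_{IJ}$ is square, its determinant is the only vanishing minor of $Y$, and its null spaces are one-dimensional. Hence $(\bar w,\bar h)$ converges. A positive column of $W$ annihilates $E\bar h$, so $(V\bar h)_i\ge(X\bar h)_i$ in the limit for some $i$. Each update of $w$ multiplies $\bar w_i$ by $\rho_i/(\lambda_t+O(s_t))$, whose limit is at least $1/\lambda>1$. This contradicts $0<\bar w_i\le1$.

*Case $\lambda=1$.* By (a) and Eq. (12), $E_{IJ}$ has rank $q$ at every limit point. The maps

$$e\mapsto\bar h\circ E^Te\quad(e\in\operatorname{range}E),\qquad
y\mapsto(U^Ty,\ \bar w\circ y)\quad(y\in\mathbb R^n)$$

are then injective. By compactness, their versions at time $t$, formed with $E_t$ and $U_t$ on the same domains, have uniformly bounded left inverses for large $t$.

Write $\bar w=U_tb_t+e_t$ with $e_t\in\operatorname{range}E$ and $b_t$ bounded. Put $\phi_t=|\lambda_t-1|$. Applying the two left inverses to Eq. (11) gives

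$$|e_t|+|E_t\bar h|=O(\theta_t+\phi_t).$$

Hence

$$\phi_t\le C|\bar w^TE_t\bar h|
\le C|b_t^TU_t^TE_t\bar h|+C|e_t|\,|E_t\bar h|
=O(\epsilon_t+\theta_t^2+\phi_t^2).$$

Since $\phi_t\to0$, it follows that $\sum\phi_t<\infty$. By Eq. (10), $N_t$ has a positive limit, again a contradiction. ∎

The next lemma combines the classical description of the unconstrained cost [17] with a saddle avoidance argument in the manner of [18]. An extra step is needed because the update map has a singular derivative everywhere.

**Lemma 4** *Under the hypotheses of Theorem 2, the starts whose unrescaled iterates converge to positive factors with $\nabla F=0$ and $WH\ne V_r$ form a null set.*

**Proof:** We first find negative curvature at such a point. The matrix $E=V-WH$ is nonzero; let $(\sigma,x,y)$ be its leading singular triple. Then $W^Tx=0$ and $Hy=0$. In the direction $(x\alpha^T,\beta y^T)$, the Hessian form of $F$ is

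$$|H^T\alpha|^2+|W\beta|^2-2\sigma\,\alpha^T\beta .$$

If $W\beta=0$ for some $\beta\neq0$, a small positive multiple $\alpha$ of $\beta$ makes this negative. Rank deficiency of $H$ is treated symmetrically. Otherwise, let $(s,x',y')$ be the $r$th singular triple of $WH$. The SVDs of $WH$ and $E$ together form that of $V$, so $WH\ne V_r$ forces $s<\sigma$. Choosing $W\beta=x'$ and $H^T\alpha=y'$ gives the value $2-2\sigma/s<0$.

Let $A$ be the Hessian and $Q(\xi)=\xi^TA\xi$. Let $\Psi$ be an update of $H$ followed by one of $W$, and $L$ its derivative at this point. Each linearized update subtracts $K^{-1}$ times one block of $A\xi$. By Eq. (5), it lowers $Q$ by at least $c$ times the squared step. The norm of $A\xi$ is at most a constant times the length of the two steps, so

$$Q(L\xi)\le Q(\xi)-c|A\xi|^2 .$$

Also $|Q(\xi)|\le C|A\xi|^2$. A negative value of $Q$ thus grows geometrically in magnitude under $L$, and $L$ has an eigenvalue of modulus greater than one.

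Let $\pi$ normalize every column of $H$ to unit sum, and let $\Omega$ be the set of normalized positive pairs. Eq. (2) shows that $\Psi(\pi(W,H))=\Psi(W,H)$. The induced map $\Phi=\pi\Psi$ on $\Omega$ fixes the normalized point, and its derivative there has the same nonzero eigenvalues as $L$.

Split the tangent space into the unstable subspace and its invariant complement, with adapted norms. Consider two orbits in a small closed ball about the fixed point. If the unstable part of their difference dominates the other part, it continues to dominate and grows by a fixed factor at each step. Hence the closed set of points that remain in the ball forever meets each translate of the unstable subspace at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all the fixed points under consideration.

It remains to show that preimages of null sets under $\Phi$ are null. Since $\Phi$ is analytic and $\Omega$ is connected, one point with invertible derivative suffices. Take a point at which all components equal $(w,h)$. Split the perturbations into those common to all components and those summing to zero over $a$.

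When all components are equal, the updates are

$$h\leftarrow\frac{V^Tw}{r|w|^2},\qquad w\leftarrow\frac{Vh}{r|h|^2}. \tag{13}$$

Common perturbations in $\Omega$ vary only $w$, which is sent to $VV^Tw\,|w|^2/|V^Tw|^2$. This is an invertible linear map times a positive function homogeneous of degree zero, so its derivative is invertible.

Perturbations of zero sum leave $X$ unchanged to first order. The update of $H$ acts on them by $\dot h_a\leftarrow D\dot h_a+D'\dot w_a$, where $D$ is positive diagonal and $D,D'$ do not depend on $a$. This is invertible and preserves zero sums. The same holds for the update of $W$ and for $\pi$. Thus the derivative of $\Phi$ is invertible.

Finally, the start is carried into $\Omega$ either by the submersion $\pi$, or by an update of $W$ followed by $\pi$. The latter map is a submersion at the point just considered, because the second map in Eq. (13) has derivative of rank $n$. It is therefore a submersion almost everywhere. In both cases preimages of null sets are null. ∎

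**Proof of Theorem 2:** By Lemma 1, the iterates converge to a KKT point. Suppose it is unlocked. By Theorem 1 and Lemmas 1 and 3, the unrescaled iterates converge to positive factors with $\nabla F=0$. By Lemma 4, their product is $V_r$ except for a null set of starts.

For the rate, let $E=V-V_r$ and let $\sigma_1>\sigma_2>\cdots$ be the singular values of $V$, with $\sigma_{n+1}=0$. Every $Y$ of rank $r$ satisfies

$$|V-Y|^2-|E|^2\ge(1-\sigma_{r+1}/\sigma_r)\,|Y-V_r|^2 .$$

For $E\ne0$, this follows by expanding the statement that $V_r$ is also a best rank $r$ approximation of $V_r+(\sigma_r/\sigma_{r+1})E$. So $V_r$ is a nondegenerate minimum on the manifold of rank $r$ matrices.

The map $(W,H)\mapsto WH$ is a submersion onto that manifold near the limit. Hence $F-F_{\min}\le C|\nabla F|^2$ there. At a positive limit, Eq. (8) shows that two updates lower $F$ by at least $c|\nabla F|^2$. The cost therefore converges geometrically, and Eq. (8) gives the same for the steps. ∎

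We now turn to the condition that excludes locking. The idea is that a stress produces a non-negative matrix of trace zero whose square is too close to rank one.

**Lemma 5** *If $\delta(V)<1/(r+1)$, no KKT point of Problem 1 with a live component is locked.*

**Proof:** Delete the dead components. Choose $u$ and $s_\mu$ with $\min_iu_i=1$ and $|v_\mu/s_\mu-u|\le\delta<1/(r+1)$. Let $\Pi$ be the projection onto the cone generated by the columns of $W$, and put $x=\Pi u$.

The KKT conditions for $H$ say that the columns of $X$ are $\Pi v_\mu$. Both $\Pi$ and $I-\Pi$ are positively homogeneous and nonexpansive, so

$$|\Pi v_\mu/s_\mu-x|\le\delta,\qquad
|(\Pi v_\mu-v_\mu)/s_\mu-(x-u)|\le\delta. \tag{14}$$

The KKT condition $(X-V)h_a\ge0$ says that a convex combination of the vectors $(\Pi v_\mu-v_\mu)/s_\mu$ is non-negative. Hence $x_i\ge1-\delta$ for all $i$, and $X>0$.

Suppose that $(\Lambda,\Gamma)$ is a stress, and set $M=W^T\Lambda=\Gamma H^T$. Then

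$$M\ge0,\qquad \operatorname{tr}M=0,\qquad M^2=\Gamma X^T\Lambda. \tag{15}$$

As $W$ has no zero row and $H$ no zero column, $M$, $\Lambda$ and $\Gamma$ are all nonzero. Since $X>0$, also $M^2\ne0$, so $M_{ab}M_{bc}>0$ for some $a,b,c$. Column $b$ of $\Lambda$ and row $b$ of $\Gamma$ are then nonzero, which gives $(M^2)_{bb}>0$. Thus the Perron eigenvalue $\nu_1$ of $M$ is positive.

The other eigenvalues of $M$ sum to $-\nu_1$. By the Cauchy–Schwarz inequality,

$$\nu_1^2\le(r-1)\sum_{j\ge2}|\nu_j|^2. \tag{16}$$

The non-negative matrix $T=X\Gamma^T\Lambda^T$ has the same nonzero eigenvalues as $M^2$. By Eq. (14), its columns have the form $\gamma_i(x+f_i)$ with $\gamma_i\ge0$ and $|f_i|\le\delta$. Scale a non-negative Perron vector $z$ of $T$ so that $\gamma^Tz=\nu_1^2$. The numbers $p_i=\gamma_iz_i/\nu_1^2$ are probabilities, and

$$z=x+g,\qquad g=\sum_ip_if_i .$$

In particular $z_i\ge1-2\delta$.

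The matrix $T-z\gamma^T$ annihilates $z$ and agrees with $T$ modulo $z$. Its nonzero eigenvalues are therefore the nonzero $\nu_j^2$ with $j\ge2$. Its columns are $\gamma_i(f_i-g)$. By Weyl's inequality [19], the sum of the moduli of the eigenvalues is at most the sum of the singular values, which is at most the sum of the column norms. Hence

$$\sum_{j\ge2}|\nu_j|^2
\le\frac{\nu_1^2}{1-2\delta}\sum_ip_i|f_i-g|
\le\frac{\nu_1^2}{1-2\delta}\Big(\sum_ip_i|f_i|^2\Big)^{1/2}
\le\frac{\nu_1^2\,\delta}{1-2\delta}.$$

With Eq. (16), this gives $(r+1)\delta\ge1$, a contradiction. ∎

**Proof of Theorem 3:** Spread less than one implies $V>0$, so Theorem 2 applies. Lemma 5 excludes its first alternative. ∎

For sharpness we use an isolated factorization, a phenomenon known from [12, 20], and arrange for its product to have small spread.

**Proof of Theorem 4:** Let $e_a$ be the coordinate vectors of $\mathbb R^r$, and let $M=\mathbf 1\mathbf 1^T-I$, which is invertible. Let $W$ have $M$ as its first $r$ rows and ones elsewhere. Index the columns of $H$ by ordered pairs $(a,b)$ with $a\ne b$. For small $\epsilon>0$, take column $(a,b)$ to be $\mathbf 1-e_a+\epsilon e_b$.

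Put $1$ in $\Lambda$ at each zero of $W$, put $1/(r-1+\epsilon)$ in $\Gamma$ at each zero of $H$, and put zeros elsewhere. Then $W^T\Lambda=\Gamma H^T=M$. Let $G$ have $M^{-1}\Gamma$ as its first $r$ rows and zeros elsewhere. For small $\tau>0$, set

$$V_0=WH-\tau G>0 .$$

Since $GH^T=\Lambda$ and $W^TG=\Gamma$, the pair $(W,H)$ is a KKT point for $V_0$, with a positive gradient entry at every zero. Its cost $F_0$ is positive.

Remove the rescaling freedom by fixing the column sums of $W$. Consider directions $(\dot W,\dot H)$ that preserve these sums and all the zeros. If $\dot WH+W\dot H=0$, the full rank of both factors gives $\dot W=WA$ and $\dot H=-AH$ for some $A$. Row $a$ of $A$ then annihilates the columns $(a,b)$ of $H$, which span $e_a^\perp$. So $A$ is diagonal, and the column sums force $A=0$. For small $\tau$, the Hessian form

$$|\dot WH+W\dot H|^2+2\tau\langle G,\dot W\dot H\rangle$$

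is therefore positive definite on these directions. By the second-order sufficient condition, $(W,H)$ is a strict local minimum among normalized non-negative pairs.

Choose a closed ball $B_2$ of such pairs in which it is the only minimum. Each update, followed by normalization, is continuous near $(V_0,W,H)$ and fixes $(W,H)$ when $V=V_0$. It thus maps a smaller open ball $B_1$ into $B_2$ for all $V$ near $V_0$. On $B_2\setminus B_1$, the cost for $V_0$ exceeds $F_0$ by a positive margin. For $V$ close enough to $V_0$ and positive starts close enough to $(W,H)$, monotonicity consequently keeps every normalized iterate in $B_1$. There the cost is at least $F_0/2$.

On the other hand, the first $r$ rows of $V_0$ sum to a constant row, and its other rows are constant. So $V_0$ has an exact non-negative factorization with $r$ components, and the global minimum is below $F_0/2$ for all nearby $V$.

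Finally, as $\epsilon,\tau\to0$, column $(a,b)$ of $V_0$ tends to $(r-2)\mathbf 1+e_a$ in its first $r$ entries and to $r-1$ in the rest. Take $u$ equal to $r-2+1/r$ in the first $r$ entries and $r-1$ in the rest. With $s_\mu=1$, the ratio in Definition 2 tends to

$$\frac{\sqrt{1-1/r}}{r-2+1/r}<\frac1{r-2}.$$

Choosing first $\epsilon$, then $\tau$, and then the neighborhood of $V_0$ small enough completes the proof. ∎

## 7 Discussion

For generic data of spread below $1/(r+1)$, the monotonicity of the least squares updates strengthens to global optimality from almost every positive start. The open set in Theorem 4 contains generic matrices, so for $r\ge3$ the best possible threshold lies between $1/(r+1)$ and $1/(r-2)$. Small spread is a strong assumption. Under it, the algorithm computes the truncated SVD and its limiting factors have no zero entries.

Three restrictions remain. Global optimality is proved only for least squares, while for the divergence we have Theorem 1 alone. Genericity, which we use to keep components from dying and to avoid saddles, excludes exactly rank-deficient data. We also give no bound on the time needed to reach the regime of geometric convergence.
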